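# Subpacketization of Coded Caching near the Optimal Load: Nearly Tight Bounds for Uncoded Placement and Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider coded caching with $K$ users, $N\ge K$ files, memory ratio $\mu=M/N$ and integer $t=\mu K$. The Maddah-Ali–Niesen (MN) load $R_{\rm MN}=(K-t)/(t+1)$ is optimal under uncoded placement, but the MN scheme splits each file into $\binom Kt$ packets. Cheng, Huang, Wu and Wang asked for the minimum load at a given number $F$ of packets, and bounded it under one-shot delivery. We keep their identically uncoded placement and allow any zero-error delivery, including multi-shot and nonlinear delivery. We prove that load at most $(1+\epsilon)R_{\rm MN}$ requires
$$\log_2\big((K+1)F\big)\ \ge\ \frac{1-\mu}{640\epsilon+18/(t+1)}.$$
We also construct one-shot schemes that nearly meet this bound. Together, the two results show that for fixed $\mu$ and $\log F=K^{\alpha+o(1)}$ with $0<\alpha<1$, the minimum load is $R_{\rm MN}+K^{-\alpha+o(1)}$. For fixed $\mu$, load $R_{\rm MN}+O(1/K)$ requires exponential subpacketization, and load $R_{\rm MN}+o(1/K)$ requires the full exponent of the MN scheme.

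## I. Introduction

Coded caching [2] fills the users' caches in advance so that one broadcast packet can later serve many users. The gain relies on splitting the files into packets that are cached by different sets of users. The number of packets, called the subpacketization, grows exponentially with the number of users in the original scheme. This paper studies how much of that growth is necessary when a small increase in load is accepted.

### A. Centralized coded caching system

A server holds $N\ge K$ files and is connected to $K$ users by a noiseless shared link. Each user can store $M$ files. We write $\mu=M/N$ and assume that $t=\mu K$ is an integer with $1\le t\le K-1$. File $W_n$ consists of packets $W_{n,1},\dots,W_{n,F}$, where $\mu F$ is an integer. All packets are independent and uniform on a common finite alphabet. An $F$-division scheme has two phases.

- **Placement phase.** User $k$ is assigned a set $\mathcal A_k\subseteq[F]$ of size $(1-\mu)F$. It stores $W_{n,j}$ for every $n$ and every $j\notin\mathcal A_k$. This is *identically uncoded* placement.
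- **Delivery phase.** Each user requests one file. The server broadcasts a signal $X$, which may be any function of the library and the requests. Each user must recover its file exactly from $X$, its cache and the requests.

The load is the worst-case length of $X$, measured in files. The alphabet may be arbitrarily large, so the server is free to subdivide packets during delivery.

Let $R^*(F)$ be the infimum of the loads of all $F$-division schemes. Let $R^*_{\rm PDA}(F)$ be the minimum over the one-shot schemes given by placement delivery arrays (PDAs). Then
$$R_{\rm MN}:=\frac{K-t}{t+1}\ \le\ R^*(F)\ \le\ R^*_{\rm PDA}(F),$$
where the first inequality is from [3], [4]. A scheme of load $R$ has *gain* $(K-t)/R$, so the MN gain is $t+1$.

### B. Prior Work

Yan et al. [5] introduced PDAs. For $\mu=1/q$, their partition PDA has gain $t$ and $F=q^{t-1}$. Other memory ratios at gain $t$ are treated in [6], again with exponential $F$. Subexponential $F$ at larger constant loads was obtained in [7].

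PDAs are equivalent to bipartite graphs whose edges split into induced matchings of equal size; see [7], [8]. Under this correspondence, the graphs of [9], [10] give load $1$ at memory ratio $\frac12+\varepsilon$ with $F=K^{O_\varepsilon(\log\log K)}$, for fixed $\varepsilon>0$.

Several lower bounds on $F$ are known for one-shot delivery. A regular PDA of gain $t+1$ needs $\binom Kt$ rows [5]. Independent symmetric random placement needs a number of packets exponential in the gain [12]. A theorem of Fox, Huang and Sudakov [13] implies that a PDA with $\mu=\frac12$ and load $1$ has exponentially many rows. Its recent sharpening by Jin, Xiao, Li and Xiao [14] gives $\log_2F\ge K/2-2$ at that point. These arguments count entries of an array or edges of a graph, which a general delivery scheme does not provide. The exponential bound for regenerating codes in [17] concerns linear codes with exactly optimal repair.

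Cheng, Huang, Wu and Wang [1] proved that a PDA has load
$$R\ \ge\ \max_{(k_1,\dots,k_K)}\frac1F\sum_{h=1}^K\big|\mathcal A_{k_1}\cap\dots\cap\mathcal A_{k_h}\big|, \tag{1}$$
where the maximum is over the orderings of the users. They used (1) to show that the partition PDA is optimal for its own placement when $q=2$, and asymptotically so when $q>2$. They left open both stronger bounds and multi-shot delivery. Inequality (1) is an instance of the acyclic bound of index coding [16], and related bounds for arbitrary delivery appear in [15]. Remark 1 shows that (1) cannot force even superpolynomial $F$ at the load of the partition PDA.

### C. Contribution and Organization

All results concern the model of Section I-A.

1. Theorem 1, the main result, lower bounds $F$ over all identically uncoded placements and all delivery schemes. We know of no earlier superpolynomial bound for arbitrary delivery at load $R_{\rm MN}+\Theta(1/K)$.
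2. Theorem 2 constructs PDAs of gain at least $t-\delta$, for $1\le\delta\le\frac12\min\{t,K-t\}$. In this range the two theorems determine the least $\log F$ up to polylogarithmic factors in $K$: it is $\min\{t,K-t\}/\delta$.
3. Theorem 3 shows that, for fixed $\mu$, the MN exponent is necessary at load $R_{\rm MN}+o(1/K)$.

The converse studies the slack in (1). If the slack is small, the signal can be split along the caches of many users while most of its useful content survives. Surviving content forces each further user to separate the packets again, so there must be many packets.

The splitting step is Lemma 5. Its use of submodularity on average over many splits is related in spirit to Razborov's bound on submodular complexity measures [20]. The final entropy count, which exposes users in random order, is close to the one used for graphs in [14]. The construction uses the nearly orthogonal directions of [9], [10] (see also the geometric construction in [11]). It combines many rare events as in the tribes function [21].

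Section II gives the preliminaries and Section III states the results. Sections IV and V prove Theorems 1 and 2, and Section VI concludes. The appendices contain the two remaining proofs.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a vector $\beta$, we write $\beta(G)=\sum_{c\in G}\beta(c)$. The logarithm $\log$ has base two, $h_2$ is the binary entropy function, and
$$s=\min\{t,K-t\},\qquad \ell(K)=\log^3K\,\log\log K.$$

## II. Preliminaries

### A. Placement Delivery Array

**Definition 1** ([5]). A $(K,F,Z,S)$ PDA is an $F\times K$ array of stars and integers from $[S]$ with the following properties.

- Each column contains $Z$ stars.
- Each integer in $[S]$ occurs.
- If two distinct entries $(j,k)$ and $(j',k')$ contain the same integer, then the entries $(j,k')$ and $(j',k)$ are stars.

**Lemma 1** ([5]). A $(K,F,Z,S)$ PDA gives an $F$-division scheme with $\mu=Z/F$ and load $S/F$.

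### B. Polymatroids

A *polymatroid* on a finite set $\mathcal C$ is a nondecreasing submodular set function $r$ with $r(\emptyset)=0$. We write $r(G\mid U)=r(G\cup U)-r(U)$. This is a polymatroid as a function of $G$, and it is nonincreasing in $U$. A *base* of $r$ is a vector $\beta\ge0$ with $\beta(G)\le r(G)$ for all $G$ and $\beta(\mathcal C)=r(\mathcal C)$.

We use two classical facts.

**Lemma 2.**

(a) (Edmonds [18].) Let $r$ be a polymatroid and $x\ge0$ a vector. If $r(G)\ge x(G)-\Delta$ for all $G$, then $r$ has a base $\beta$ with $\|(x-\beta)_+\|_1\le\Delta$.

(b) (Lovász [19].) Let $e$ be submodular with $e(\emptyset)=0$. Let $E$ be a random subset of $\mathcal C$, and put $f(c)=\Pr(c\in E)$. Then
$$\int_0^\infty e(\{c: f(c)\ge y\})\,dy\le \mathbb E\,e(E).$$

For (a), the largest total mass of a feasible vector below $x$ is $\min_G\{r(G)+x(\mathcal C\setminus G)\}$, and every feasible vector lies below a base. Part (b) is Jensen's inequality for the convex Lovász extension.

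### C. The Polymatroid of a Caching Scheme

Fix a scheme of load at most $R$, and let user $k$ request $W_k$. For each *row* $j\in[F]$, put $\mathcal U_j=\{k:j\in\mathcal A_k\}$ and $d_j=|\mathcal U_j|$. Then
$$\sum_{j\in[F]} d_j=(K-t)F. \tag{2}$$

A *cell* is a pair $c=(j,k)$ with $k\in\mathcal U_j$. It stands for the requested and uncached packet $W_{k,j}$. Its *label* is $L(c)=\mathcal U_j\setminus\{k\}$. Let $\mathcal C$ be the set of cells. For $G\subseteq\mathcal C$ define
$$\rho(G)=H\big(X\mid\text{all packets of the library except those of }G\big),$$
where this entropy is measured in packets.

For a finite sequence $J$ of users, with repetitions allowed, define two disjoint sets of cells:

- $E_J$ consists of the cells $c$ such that every term of $J$ lies in $L(c)$.
- $D_J$ consists of the cells $c=(j,k)$ such that $J$ has a term outside $L(c)$, and the first such term is $k$.

For a concatenation of two sequences,
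$$D_{JJ'}=D_J\sqcup(E_J\cap D_{J'}). \tag{3}$$

**Lemma 3.** The function $\rho$ is a polymatroid with $\rho(\mathcal C)\le RF$. For all $G\subseteq E_J$ and $G'\subseteq D_J$,
$$\rho(G\cup G')=\rho(G)+|G'|. \tag{4}$$

*Proof.* Let $W_{\bar G}$ denote the packets outside $G$. Then $\rho(G)=H(X,W_{\bar G})-H(W_{\bar G})$. The first term is submodular in $G$ and the second is modular. Monotonicity, $\rho(\emptyset)=0$ and $\rho(\mathcal C)\le RF$ are immediate.

Suppose first that $J=(k)$. User $k$ caches no packet of $G\cup G'$, and it requests every packet of $G'$. Hence $X$ and the packets outside $G\cup G'$ determine the packets of $G'$. The chain rule gives (4).

Now let $J=(k)J'$. By (3), all of $G\cup G'$ except $G'\cap D_{(k)}$ lies in $E_{(k)}$. Remove $G'\cap D_{(k)}$ by the first case, and apply induction to $J'$. ∎

If $J$ is an ordering of the users, then $|D_J|$ is the sum in (1). So Lemma 3 contains (1), for arbitrary delivery.

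## III. Bounds on $R^*(F)$

**Theorem 1.** Let $N\ge K$, let $t\in[K-1]$, and let $\epsilon>0$. Every $F$-division scheme with identically uncoded placement, arbitrary zero-error delivery and load at most $(1+\epsilon)R_{\rm MN}$ satisfies
$$\log\big((K+1)F\big)\ \ge\ \frac{1-\mu}{640\epsilon+18/(t+1)}. \tag{5}$$
Consequently,
$$R^*(F)\ \ge\ R_{\rm MN}\left(1+\frac{1-\mu}{640\log((K+1)F)}-\frac1{35(t+1)}\right). \tag{6}$$

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $1\le\delta\le s/2$, let $\mu F$ be an integer, and suppose that
$$\log F\ \ge\ C_0\,\frac s\delta\,\ell(K).$$
Then there is a $(K,F,\mu F,S)$ PDA with $S/F\le (K-t)/(t-\delta)$.

The proofs are in Sections IV and V. The two theorems combine as follows.

**Corollary 1.** Assume $N\ge K$ and identically uncoded placement.

(a) For $1\le\delta\le s/2$, let $F^*$ be the least subpacketization of a scheme of gain at least $t-\delta$. Then
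$$\frac{s}{5200\,\delta}-\log(K+1)\ \le\ \log F^*\ \le\ O\!\left(\frac s\delta\,\ell(K)\right).$$
The same bounds hold if only PDAs are allowed.

(b) For fixed $\mu\in(0,1)$ there are constants $c,C>0$ such that, whenever $K\ge4$ and $C\ell(K)\le\log F\le cK$,
$$\frac{c}{\log F}\ \le\ R^*(F)-R_{\rm MN}\ \le\ R^*_{\rm PDA}(F)-R_{\rm MN}\ \le\ \frac{C\,\ell(K)}{\log F}.$$
In particular, if $\log F=K^{\alpha+o(1)}$ with $0<\alpha<1$, both differences are $K^{-\alpha+o(1)}$.

*Proof.* Gain $t-\delta$ corresponds to $\epsilon=(\delta+1)/(t-\delta)\le4\delta/t$. The right side of (5) is then at least $t(1-\mu)/(2578\delta)$, and $t(1-\mu)\ge s/2$. This gives the lower bound in (a). The upper bound is Theorem 2 with $F$ a multiple of $K$.

For (b), note that $\frac{1-\mu}{2\mu}\le R_{\rm MN}\le\frac{1-\mu}\mu$. The lower bound follows from (6) when $c$ is small. For the upper bound take $\delta=C_0s\,\ell(K)/\log F$, which lies in $[1,s/2]$ for suitable $c$ and $C$. ∎

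Closer to the MN load, the method gives the exact exponent. The proof is in Appendix A.

**Theorem 3.** Fix $\mu\in(0,1)$, and let $K\to\infty$ with $\mu K$ an integer and $N\ge K$. Schemes with identically uncoded placement, arbitrary zero-error delivery and load $R_{\rm MN}+o(1/K)$ satisfy
$$\log F\ \ge\ (h_2(\mu)-o(1))K.$$

The MN scheme attains this exponent. The condition $o(1/K)$ cannot be replaced by $O(1/K)$ in general. Indeed, the partition PDA has load $(1+1/t)R_{\rm MN}$ and exponent $(\log q)/q<h_2(1/q)$.

**Remark 1.** Bound (1) alone cannot give these results. Let $K$ divide $F$. Choose $F/K$ independent uniform $t$-subsets of $[K]$, and use their $K$ cyclic shifts as the sets of users caching the $F$ rows. Every user then caches exactly $\mu F$ rows.

For a fixed ordering, the quantity in (1) is an average of $F/K$ independent variables in $[0,K]$, each of mean $R_{\rm MN}$. By Hoeffding's inequality and a union bound over the $K!$ orderings, some placement makes the right side of (1) at most
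$$R_{\rm MN}+K^2\sqrt{(\ln K)/F}.$$
The excess here is polynomially small in $F$. In the range of Corollary 1(b), the true excess is at least $c/\log F$.

**Remark 2.** If different files may be cached in different uncoded patterns, Theorems 1 and 3 hold with $F$ replaced by $KF$.

To see this, keep the $K$ files with the fewest cached packets. Add packets to the caches until each of their $KF$ packets is cached by exactly $t$ users on average. Take these packets as rows. Each cell is requested in exactly one of the $K$ cyclic demands on the $K$ files. The direct sum of the $K$ corresponding polymatroids satisfies (2) and Lemma 3 with $KF$ rows, and the proofs use nothing else.

## IV. The Proof of Theorem 1

Write $\eta=R-R_{\rm MN}$ and fix an integer $m\ge1$. A *block* is a sequence of $m$ independent uniform users.

### A. The Slack of the Acyclic Bound

**Lemma 4.** For independent blocks $J$ and $J'$,
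$$\mathbb E\big[\rho(E_{J'}\mid E_J)-|E_{J'}\cap D_J|\big]\le\eta F .$$

*Proof.* Let $J''$ be a further sequence of independent uniform users, continued until every user has appeared. Submodularity and Lemma 3 give
$$
\begin{aligned}
\rho(E_{J'}\mid E_J)&\le\rho(E_{J'})-\rho(E_{J'}\cap E_J)\\
&\le RF-|D_{J'}|-|E_{J'}\cap E_J\cap D_{J''}|.
\end{aligned}
$$
By (3), the quantity inside the expectation is therefore at most $RF-|D_{J'JJ''}|$.

For a cell $(j,k)$, the first term of $J'JJ''$ outside its label is uniform among $K-d_j+1$ users, one of whom is $k$. By convexity and (2),
$$\mathbb E|D_{J'JJ''}|=\sum_j\frac{d_j}{K-d_j+1}\ge FR_{\rm MN}.\qquad∎$$

### B. Splitting a Polymatroid

Let $\mathcal P$ be an ordered partition of $\mathcal C$. For a part $V$, let $V^-$ be the union of the earlier parts. For a polymatroid $r$, put
$$r_{\mathcal P}(G)=\sum_{V\in\mathcal P}r(G\cap V\mid V^-).$$
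This is a polymatroid with $r_{\mathcal P}\le r$ and $r_{\mathcal P}(\mathcal C)=r(\mathcal C)$.

To *refine* $\mathcal P$ by a set $U$, replace each part $V$ by $V\cap U$ followed by $V\setminus U$. Expanding the definition shows that the refinement $\mathcal P'$ satisfies
$$r_{\mathcal P'}(G)=r_{\mathcal P}(G\cap U)+r_{\mathcal P}(G\cup U)-r_{\mathcal P}(U)\ \le\ r_{\mathcal P}(G). \tag{7}$$

Let $E$ be a random subset of $\mathcal C$, and put $f(c)=\Pr(c\in E)$. Fix $\tau>0$ and choose $\xi$ uniformly in $(0,\tau]$. Let $\mathcal P_0$ group the cells by the value of $\lfloor(f(c)-\xi)/\tau\rfloor$, in decreasing order. We call its parts *layers*. Let $\tau'$ be a constant such that $f$ always varies by at most $\tau'$ on each layer. The choice $\tau'=\tau$ is always valid.

Let $E^{(1)},E^{(2)},\dots$ be independent copies of $E$, independent of $\xi$. Let $\mathcal P_i$ be the refinement of $\mathcal P_{i-1}$ by $E^{(i)}$. These partitions do not depend on any polymatroid.

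**Lemma 5.** Let $r$ be a polymatroid and $D\subseteq\mathcal C$, with $r(G)\ge|G\cap D|$ for all $G$. Put $\gamma=\mathbb E[r(E)-|E\cap D|]$. Then for every $i\ge0$,
$$\mathbb E\sum_{V\in\mathcal P_i}\big(|D\cap V|-r(V\mid V^-)\big)_+\ \le\ \frac\gamma\tau+i\,(\gamma+\tau'|D|). \tag{8}$$

Iterating (7) directly would allow the loss to double at each step. The proof instead moves a base from one split to the next, and bounds every move by the same quantity.

*Proof.* Write $r_i=r_{\mathcal P_i}$ and $e(G)=r(G)-|G\cap D|$. The function $e$ is nonnegative and submodular, and $e(\emptyset)=0$.

*Step 1: the initial base.* For a layer $V$ and any set $G$,
$$r(G\cap V\mid V^-)\ \ge\ |G\cap V\cap D|-e(V^-).$$
The nonempty sets $V^-$ are distinct sets of the form $\{f\ge\xi+l\tau\}$ with integers $l\ge0$. Hence $r_0(G)\ge|G\cap D|-\Delta$ for all $G$, where
$$\Delta=\sum_{l\ge0}e(\{f\ge\xi+l\tau\}).$$
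Lemma 2(b) gives $\mathbb E\Delta\le\gamma/\tau$. By Lemma 2(a), $r_0$ has a base $\beta_0$ with
$$\mathbb E\|(\mathbf 1_D-\beta_0)_+\|_1\le\gamma/\tau. \tag{9}$$

*Step 2: a bound valid for every base.* Fix $\mathcal P_0,\dots,\mathcal P_i$, and let $\beta$ be any base of $r_i$. Each layer satisfies $\beta(V)\le r_i(V)\le r_0(V)$. Both outer terms sum to $r(\mathcal C)$ over the layers, so they are equal for every layer. Therefore every initial union $B$ of layers satisfies
$$\beta(B)=r(B)\ge|B\cap D|.$$

Let $\underline f(c)$ be the minimum of $f$ on the layer of $c$. It is nonnegative and decreases along the layers. Summation by parts gives
$$\sum_c\beta(c)f(c)\ \ge\ \sum_c\beta(c)\underline f(c)\ \ge\ \sum_{c\in D}\underline f(c)\ \ge\ \sum_{c\in D}f(c)-\tau'|D|.$$
Since $r_i\le r$, a fresh copy of $E$ satisfies
$$\mathbb E\,[r_i(E)-\beta(E)]\le\gamma+\tau'|D|. \tag{10}$$

*Step 3: moving the base.* Suppose a base $\beta_i$ of $r_i$ has been chosen as a function of $\xi,E^{(1)},\dots,E^{(i)}$. Put $U=E^{(i+1)}$. By (7), for all $G$,
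$$r_{i+1}(G)\ \ge\ \beta_i(G\cap U)+\beta_i(G\cup U)-r_i(U)=\beta_i(G)-\big(r_i(U)-\beta_i(U)\big).$$
By Lemma 2(a) and (10), $r_{i+1}$ has a base $\beta_{i+1}$ with
$$\mathbb E\|(\beta_i-\beta_{i+1})_+\|_1\le\gamma+\tau'|D|. \tag{11}$$

Finally, each $V\in\mathcal P_i$ satisfies $\beta_i(V)\le r_i(V)=r(V\mid V^-)$. So the sum in (8) is at most $\|(\mathbf 1_D-\beta_i)_+\|_1$. Now (8) follows from (9), (11) and the triangle inequality. ∎

### C. Counting the Rows

Apply the construction above with $E=E_J$ for a block $J$. Draw independent blocks $J_1,\dots,J_n$, and put $E^{(i)}=E_{J_i}$.

The *word* of a set $L\subseteq[K]$ is the binary string of length $n$ whose $i$th bit is $1$ exactly when all terms of $J_i$ lie in $L$. Give row $j$ the word of $\mathcal U_j$, and give cell $c$ the word of $L(c)$. The cells in one part of $\mathcal P_i$ share their first $i$ bits.

For a binary string $z$ of length $i\le n$, define:

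- $a(z)$, the number of rows whose word begins with $z$;
- $b(z)$, the sum of $\rho(V\mid V^-)$ over the parts $V\in\mathcal P_i$ whose cells have words beginning with $z$.

Then $a(z)=a(z0)+a(z1)$ and $b(z)=b(z0)+b(z1)$. Put $\Sigma=mF+\rho(\mathcal C)$. For each fixed choice of $\xi$ and the blocks, $(ma+b)/\Sigma$ is the distribution of a random word $\mathbf w\in\{0,1\}^n$. It is supported on the words of the $F$ rows and of at most $KF$ cells. Hence, in bits,
$$H(\mathbf w)\le\log\big((K+1)F\big). \tag{12}$$
The chain rule and the inequality $h_2(x)\ge2\min\{x,1-x\}$ give
$$H(\mathbf w)\ \ge\ \frac2\Sigma\sum_{i=0}^{n-1}\ \sum_{z\in\{0,1\}^i}\min\{m\,a(z1),\,b(z0)\}. \tag{13}$$

For $0\le i<n$, let $D'_i$ be the set of cells $(j,k)$ such that all terms of $J_{i+1}$ lie in $\mathcal U_j$, and $k$ occurs in $J_{i+1}$ but not in $J_1,\dots,J_i$.

**Proposition 1.** For $0\le i<n$ there is a random variable $\Delta_i\ge0$ such that
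$$\sum_{z\in\{0,1\}^i}\min\{m\,a(z1),\,b(z0)\}\ \ge\ |D'_i|-\Delta_i \tag{14}$$
and
$$\mathbb E\Delta_i\ \le\ \Big(\frac\eta\tau+i\eta+i\tau'm(1-\mu)\Big)F. \tag{15}$$

*Proof.* Put $J=J_{i+1}$, $r=\rho(\,\cdot\mid E_J)$ and $D=D_J$. By Lemma 3, $r(G)\ge|G\cap D|$ for all $G$. Let $\Delta_i$ be the sum in (8). Since $J$ is independent of $\mathcal P_i$, Lemma 5 applies conditionally on $J$. Lemma 4 gives $\mathbb E\gamma\le\eta F$, and (2) gives $\mathbb E|D|\le m(1-\mu)F$. This proves (15).

Note that $D_i'\subseteq D$. Fix $z\in\{0,1\}^i$, and let $D'_{i,z}$ consist of the cells of $D'_i$ whose word begins with $z$.

If $(j,k)\in D'_{i,z}$, then the word of row $j$ begins with $z1$, because $k$ does not occur in the first $i$ blocks. Each row contains at most $m$ such cells. Thus $m\,a(z1)\ge|D'_{i,z}|$.

In the next display, the sums run over the parts $V\in\mathcal P_i$ with prefix $z$:
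$$
\begin{aligned}
b(z0)&=\sum_V\rho\big(V\mid V^-\cup(V\cap E_J)\big)\ \ge\ \sum_V r(V\mid V^-)\\
&\ge\ |D'_{i,z}|-\sum_V\big(|D\cap V|-r(V\mid V^-)\big)_+ .
\end{aligned}
$$
The last expression therefore bounds the minimum in (14) from below. Summing over $z$ proves (14). ∎

### D. Selection of the Parameters

Inequality (5) is trivial for $\epsilon>1$. So let $\epsilon\le1$ and $R=(1+\epsilon)R_{\rm MN}$. Choose
$$m=\Big\lceil\frac K{2(t+1)}\Big\rceil,\qquad\sigma=m(1-\mu),\qquad\tau=\tau'=16\epsilon .$$
Then $\frac K{2(t+1)}\le m\le\frac K{t+1}$, so $R_{\rm MN}\le2\sigma$. It follows that $\eta\le2\epsilon\sigma$ and $\Sigma\le5mF$. By (15),
$$\mathbb E\Delta_i\le\sigma F\Big(\frac18+18\,i\epsilon\Big). \tag{16}$$

A cell $(j,k)$ lies in $D'_i$ with probability
$$\Big[\Big(\frac{d_j}K\Big)^m-\Big(\frac{d_j-1}K\Big)^m\Big]\Big(1-\frac1K\Big)^{im}\ \ge\ \frac mK\Big(\frac{d_j-1}K\Big)^{m-1}\Big(1-\frac1K\Big)^{im},$$
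with the convention $0^0=1$. The function $y\mapsto y\,(y-1)_+^{m-1}$ is convex on $[0,\infty)$. Summing over the cells and using (2), we get
$$\mathbb E|D'_i|\ \ge\ \sigma F\Big(1-\frac{t+1}K\Big)^{m-1}\Big(1-\frac1K\Big)^{im}\ \ge\ \frac{\sigma F}2\Big(1-\frac i{t+1}\Big). \tag{17}$$
The last step uses Bernoulli's inequality, $(m-1)(t+1)/K\le\frac12$ and $m/K\le 1/(t+1)$.

Put $\kappa=18\epsilon+\frac1{2(t+1)}$ and $n=\lceil3/(8\kappa)\rceil$. Take expectations in (13), and use (12), (14), (16) and (17):
$$\log\big((K+1)F\big)\ \ge\ \frac{2\sigma}{5m}\sum_{i=0}^{n-1}\Big(\frac38-i\kappa\Big)\ \ge\ \frac{2(1-\mu)}5\cdot\frac9{128\kappa}\ \ge\ \frac{1-\mu}{640\epsilon+18/(t+1)}.$$
This is (5). Solving for $\epsilon$ gives (6). ∎

## V. The Proof of Theorem 2

We first reduce the design of a PDA to the design of two distributions with small support. We then obtain these distributions as unions of many sparse sets.

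### A. From Distributions to PDAs

**Definition 2.** Let $0<\nu<1$. A *$(\nu,\zeta)$-template* is a pair of probability distributions $P,Q$ on subsets of $[K]$ with the following property. For every $k\in[K]$ there is a random pair of sets $(\mathsf X,\mathsf Y)$ such that, for all $x,y\subseteq[K]$,
$$\Pr(\mathsf X=x)\le\frac{P(x)}{1-\nu},\qquad\Pr(\mathsf Y=y)\le\frac{Q(y)}\nu,\qquad\Pr(\mathsf Y\setminus\mathsf X=\{k\})\ge1-\zeta .$$
Its *size* is $|\operatorname{supp}P|+|\operatorname{supp}Q|$.

Replacing $(\mathsf X,\mathsf Y)$ by $([K]\setminus\mathsf Y,[K]\setminus\mathsf X)$ turns a $(\nu,\zeta)$-template into a $(1-\nu,\zeta)$-template of the same size. This corresponds to the conjugation of PDAs [22].

**Lemma 6.** Suppose there is a $(\nu,\zeta)$-template of size $u$, and let $F,Z$ be positive integers with
$$0<F-Z\le(1-\nu)(1-\zeta)F-u.$$
Then there is a $(K,F,Z,S)$ PDA with $S\le\frac{1-\nu}\nu F$.

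*Proof.* For each $x$, create $\lfloor FP(x)\rfloor$ rows of type $x$. Add rows without a type until there are $F$ rows. For each $y$, create $\lfloor\frac{1-\nu}\nu FQ(y)\rfloor$ integers of type $y$.

Fix $k$. For every pair with $y\setminus x=\{k\}$, send flow $(1-\nu)F\Pr(\mathsf X=x,\mathsf Y=y)$ from type $x$ to type $y$. The total flow is at least $(1-\nu)(1-\zeta)F$. It respects the capacities $FP(x)$ and $\frac{1-\nu}\nu FQ(y)$, and rounding these down costs at most $u$.

By the integrality of maximum flows, there is a matching of $F-Z$ rows to distinct integers in which every matched pair of types satisfies $y\setminus x=\{k\}$. Write these integers in their rows of column $k$, and fill the rest of the column with stars. Do this for every $k$.

Suppose an integer of type $y$ occurs at distinct entries $(j,k)$ and $(j',k')$. Then $k\ne k'$. If $x$ is the type of row $j$, then $k'\in y\setminus\{k\}\subseteq x$. So row $j$ is unmatched in column $k'$, and $(j,k')$ is a star. Likewise $(j',k)$ is a star. Discarding the unused integers gives the PDA. ∎

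### B. Construction of the Template

The next lemma supplies the sparse sets. Its proof is in Appendix B.

**Lemma 7.** Let $K\ge4$ and $\frac1{289K^2}\le p\le\frac1{10}$. There are a finite probability space $(\Omega,\pi)$ with $\log|\Omega|=O(\ell(K))$, and sets $A(\omega),B(\omega)\subseteq[K]$ for $\omega\in\Omega$, such that for every $k$:

(a) $\pi(k\in B)=p$.

(b) There is a coupling of $\omega\sim\pi$ and $\omega'\sim\pi(\,\cdot\mid k\in B)$ under which $B(\omega')\setminus A(\omega)=\{k\}$ with probability at least $1-36p$.

**Construction 1.** Let $\frac1K\le\nu\le\frac12$, and let $m$ be an integer with $10\le m\le289K$. Define $p$ by $(1-p)^m=1-\nu$. Then $\nu\le mp\le-\ln(1-\nu)\le2\nu$, so Lemma 7 applies.

Let $\omega_1,\dots,\omega_m$ be independent with distribution $\pi$. Independently, choose a nonempty set $I\subseteq[m]$ with probability $p^{|I|}(1-p)^{m-|I|}/\nu$. Let $P$ and $Q$ be the respective distributions of
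$$\bigcup_{i\in I}A(\omega_i)\ \cup\ \bigcup_{i\notin I}B(\omega_i)\qquad\text{and}\qquad\bigcup_{i\in[m]}B(\omega_i). \tag{18}$$

**Proposition 2.** Construction 1 gives a $(\nu,144\nu/m)$-template of size at most $2(2|\Omega|)^m$.

*Proof.* The size bound is immediate. Fix $k$ and draw $I$ as above. Given $I$, draw the pairs $(\omega_i,\omega_i')$ independently as follows.

- For $i\in I$, use the coupling of Lemma 7(b).
- For $i\notin I$, let $\omega_i=\omega_i'$ have distribution $\pi(\,\cdot\mid k\notin B)$.

Let $\mathsf X$ be the first union in (18), and let $\mathsf Y=\bigcup_iB(\omega'_i)$.

The tuple $(\omega_i')$ has distribution $\pi^m$ conditioned on $k\in\bigcup_iB(\omega'_i)$, an event of probability $\nu$. Hence $\Pr(\mathsf Y=y)\le Q(y)/\nu$.

Relative to its distribution in Construction 1, the tuple $(I,\omega_1,\dots,\omega_m)$ has density at most $(1-p)^{-m}=1/(1-\nu)$. Hence $\Pr(\mathsf X=x)\le P(x)/(1-\nu)$.

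If the coupling succeeds for every $i\in I$, then $\mathsf Y\setminus\mathsf X=\{k\}$. Since $\mathbb E|I|=mp/\nu\le2$, this fails with probability at most $72p\le144\nu/m$. ∎

### C. Selection of the Parameters

The assumption $1\le\delta\le s/2$ implies $K\ge4$. Put
$$\nu=\frac{t-\delta}{K-\delta},\qquad\nu_0=\min\{\nu,1-\nu\},\qquad m=\Big\lceil\frac{576\,s}\delta\Big\rceil.$$
Then $1/K\le\nu_0\le2s/K$ and $10\le m\le289K$.

Apply Proposition 2 to $\nu_0$, and conjugate if $\nu>\frac12$. This gives a $(\nu,\frac\delta{2K})$-template whose size $u$ satisfies $\log u=O(\frac s\delta\ell(K))$. For large enough $C_0$, the hypothesis of Theorem 2 implies $F\ge2K^2u$.

We have $(1-\nu)(1-\delta/K)=1-\mu$ and $(1-\nu)\delta\ge1/K$. Therefore
$$(1-\nu)\Big(1-\frac\delta{2K}\Big)F-u\ \ge\ (1-\mu)F+\frac F{2K^2}-u\ \ge\ (1-\mu)F .$$
Lemma 6 now gives a PDA with $Z=\mu F$ and $S/F\le\frac{1-\nu}\nu=\frac{K-t}{t-\delta}$. ∎

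## VI. Conclusion

For identically uncoded placement, $N\ge K$ and a fixed memory ratio, the optimal load exceeds the MN load by $1/\log F$, up to a polylogarithmic factor in $K$. This holds from quasi-polynomial to small exponential subpacketization. In that range, multi-shot and nonlinear delivery can improve the excess load of PDAs by at most a polylogarithmic factor.

Three questions remain open here. The first is the factor $\ell(K)$ between the two bounds. The second is the exact exponent at the load of the partition PDA under arbitrary delivery; the constants in (5) are not optimized, and the bound is informative only for large $K$. The third is coded placement, which the converse does not cover.

## Appendix A: Proof of Theorem 3

Use Section IV-C with $m=1$ and $\tau=1/K$. Now $f(c)=|L(c)|/K$ is constant on each layer, so we may take $\tau'=0$. Fix $\lambda>0$ and put $n=\lceil\lambda K\rceil$. Since $\eta=o(1/K)$, (15) gives $\mathbb E\Delta_i\le(K+n)\eta F=o(F)$ uniformly for $i<n$.

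*An inequality for tables.* Let $x=(a_0,a_1,b_0,b_1)$ be nonnegative, with sum $|x|$. Regard $x/|x|$ as the joint distribution of a letter ($a$ or $b$) and a bit ($0$ or $1$). Define
$$
\begin{aligned}
\mathsf H(x)&=|x|\,H(\text{bit}),\qquad\qquad\mathsf I(x)=|x|\,I(\text{letter};\text{bit}),\\
\mathsf G(x)&=(1-\mu)^2(a_0+a_1)+\mu^2(b_0+b_1)-\min\{a_1,b_0\}.
\end{aligned}
$$
All three functions are continuous and homogeneous of degree one, with value $0$ at $x=0$.

Suppose that $|x|=1$ and $\mathsf I(x)=0$. With $\theta=a_1+b_1$, we have $a_1=\theta(a_0+a_1)$ and $b_0=(1-\theta)(b_0+b_1)$. Put $y=\min\{a_1,b_0\}$. If $y=0$, then $\mathsf G(x)>0$. If $y>0$, then
$$\mathsf G(x)\ \ge\ y\Big(\frac{(1-\mu)^2}\theta+\frac{\mu^2}{1-\theta}-1\Big)=y\,\frac{(\theta-1+\mu)^2}{\theta(1-\theta)} .$$
So on the compact set $\{|x|=1,\ \mathsf I=0\}$ we have $\mathsf G\ge0$, and $\mathsf G=0$ implies $\mathsf H=h_2(\mu)$.

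Fix $0<\zeta<h_2(\mu)$. By compactness, some $\Lambda_1>0$ makes $\mathsf H+\Lambda_1\mathsf G>h_2(\mu)-\zeta$ on that set. Compactness of the whole simplex then gives $\Lambda_2>0$ such that
$$\mathsf H(x)+\Lambda_1\mathsf G(x)+\Lambda_2\mathsf I(x)\ \ge\ (h_2(\mu)-\zeta)\,|x|\qquad\text{for all }x\ge0. \tag{19}$$
The constants depend only on $\mu$ and $\zeta$.

*Summing over prefixes.* Call step $i$ *fresh* if the user $J_{i+1}$ differs from $J_1,\dots,J_i$. The expected number of fresh steps is at least $(1-e^{-\lambda})K$. Sum (19) over the tables $x=(a(z0),a(z1),b(z0),b(z1))$, for all fresh $i$ and all $z\in\{0,1\}^i$. At each step the masses $|x|$ add up to $\Sigma\ge F$.

By the chain rule and (12), the terms $\mathsf H$ add up to at most $\Sigma\log((K+1)F)$. The terms $\mathsf I$ add up to at most $\Sigma$, because the letter carries at most one bit.

Since $R\le\frac{1-\mu}\mu+\eta$, inequality (14) bounds the sum of the terms $\mathsf G$ at step $i$ by
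$$(1-\mu)F+\eta F-|D'_i|+\Delta_i .$$
Given that step $i$ is fresh, $J_{i+1}$ is uniform and $D'_i$ consists of all cells of that user. By (2), the conditional mean of $|D_i'|$ is $(1-\mu)F$. So the expected total of the terms $\mathsf G$ is at most $o(KF)$.

Taking expectations and dividing by $\Sigma$ gives
$$\log\big((K+1)F\big)\ \ge\ (h_2(\mu)-\zeta)(1-e^{-\lambda})K-o(K).$$
Let $K\to\infty$, and then let $\zeta\to0$ and $\lambda\to\infty$. ∎

## Appendix B: Proof of Lemma 7

*Thresholds.* Let $g$ be a standard normal variable, with density $\varphi$. Since $\Pr(1\le g\le2)>\frac1{10}$, there is $\theta\ge1$ with $\Pr(\theta\le g\le2\theta)=p$. From $p\le e^{-\theta^2/2}$ we get $\theta^2=O(\log K)$. Moreover,
$$p\ \ge\ \frac{\varphi(\theta+1/\theta)}\theta\ \ge\ e^{-3/2}\,\frac{\varphi(\theta)}\theta\ \ge\ e^{-4\theta^2},$$
and hence
$$\Pr\Big(g\ge\theta-\frac1\theta\Big)\le\frac{\varphi(\theta-1/\theta)+\varphi(\theta)}\theta\le(e+1)\frac{\varphi(\theta)}\theta\le17p. \tag{20}$$

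*The sets.* Put $n=\lceil144\,\theta^4\ln K\rceil=O(\log^3K)$. There are unit vectors $v_1,\dots,v_K\in\mathbb R^n$ with
$$|\langle v_k,v_l\rangle|\le\frac1{6\theta^2}\qquad(k\ne l).$$
Indeed, for independent uniform vectors in $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-n/(72\theta^4)}\le2/K^2$.

For $z\in\mathbb R^n$ define
$$B(z)=\{k:\theta\le\langle v_k,z\rangle\le2\theta\},\qquad A(z)=\{k:\langle v_k,z\rangle\ge\theta-1/\theta\}.$$

*The finite space.* The complement of the box $[-n,n]^n$ has standard Gaussian measure at most $2ne^{-n^2/2}\le e^{-2n}\le p^2$. Divide the box into $n^{O(n)}$ cubes of diameter at most $1/(4\theta)$.

For each $k$, form a partition $\mathcal Q_k$ of $\mathbb R^n$ from these cubes and the complement of the box. Do so by cutting each of them according to whether $k\in B(z)$, $k\in A(z)\setminus B(z)$ or $k\notin A(z)$. The $K$ partitions have $3Kn^{O(n)}=n^{O(n)}$ parts in total.

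Apply Carathéodory's theorem to the vector of indicators of all these parts. It gives a probability measure $\pi$, supported on a set $\Omega\subset\mathbb R^n$ of $n^{O(n)}$ points, that assigns to every part its Gaussian measure. Thus $\log|\Omega|=O(n\log n)=O(\ell(K))$, and (a) holds.

*The coupling.* Fix $k$. Let $z$ be a standard Gaussian vector and put $g=\langle v_k,z\rangle$. Let $g'$ be an independent standard normal variable conditioned to lie in $[\theta,2\theta]$. Then
$$z'=z+(g'-g)v_k$$
is a standard Gaussian vector conditioned on $k\in B(z')$.

Draw $\omega$ from $\pi$ conditioned on the part of $\mathcal Q_k$ that contains $z$, and draw $\omega'$ in the same way from $z'$. Then $\omega\sim\pi$ and $\omega'\sim\pi(\,\cdot\mid k\in B)$.

Consider the event that $-\theta\le g<\theta-1/\theta$ and that both $z$ and $z'$ lie in the box. By (20), it fails with probability at most $34p+p^2+p\le36p$. On this event, $k\in B(\omega')\setminus A(\omega)$ and $|g'-g|\le3\theta$. Also, every $l\in B(\omega')$ with $l\ne k$ satisfies
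$$\langle v_l,\omega\rangle\ \ge\ \theta-\|\omega'-z'\|-\frac{3\theta}{6\theta^2}-\|z-\omega\|\ \ge\ \theta-\frac1\theta ,$$
so $l\in A(\omega)$. Hence $B(\omega')\setminus A(\omega)=\{k\}$, which proves (b). ∎
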